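# Two-stage stochastic minimum $s-t$ cut problems with bounded inflation: A square-root law for the integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage stochastic minimum $s-t$ cut problem with random terminals and random arc costs. Suppose that every second-stage cost is between $1$ and $\lambda$ times the corresponding first-stage cost, for an integer $\lambda\ge2$. We prove that on directed graphs the integrality gap of the natural linear relaxation lies between $\sqrt{\lambda/2}$ and $\sqrt{\lambda/2}+1$. The upper bound comes from a deterministic polynomial time algorithm and holds for any number of scenarios. Assuming the Unique Games Conjecture and $\mathcal P\ne\mathcal{NP}$, no polynomial time algorithm achieves a ratio below $\sqrt{\lambda/2}$. More generally, we determine the gap and, under the same assumptions, the best approximation ratio to within an additive $1$ for every bound on the number of scenarios and on the spread of the inflation factors. On undirected graphs we determine both up to a constant factor. We also obtain an $O(\sqrt\lambda)$-approximation for worst-case and conditional value-at-risk objectives on directed graphs.

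**KEYWORDS**

approximation algorithms, complexity, integrality gap, minimum $s-t$ cut problem, nonuniform inflation, two-stage stochastic programming

## 1 | INTRODUCTION

The minimum $s-t$ cut problem asks for a cheapest set of arcs that meets every path from a root $s$ to a terminal $t$. Its standard linear relaxation is exact. In interdiction applications, however, some arcs must be removed before the target and the later removal costs are known. Rebennack, Prokopyev, and Singh [17] proposed the following model for this situation. We write $[K]=\{1,\dots,K\}$.

**Definition 1.** An instance consists of a directed graph $G=(V,A)$, a root $s$, first-stage costs $c_e$, and $K$ scenarios. Scenario $k$ has probability $p^k$, a terminal $t^k\ne s$, and second-stage costs $d^k_e$. A solution consists of arc sets $E_0,E_1,\dots,E_K$ such that $E_0\cup E_k$ meets every $s-t^k$ path, for each $k\in[K]$. Its cost is $c(E_0)+\sum_kp^kd^k(E_k)$. The minimum cost is denoted by $z^*$.

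Throughout, costs and probabilities are positive rationals. Parallel arcs are allowed, since they can be eliminated by subdivision.

It is shown in [17] that the problem is $\mathcal{NP}$-hard and that its relaxation is exact on trees. The relaxation was also exact on thousands of random instances. The instances built there to defeat it combine very small and very large costs, and their reported gaps are below $2$. This raises two questions. How much can the relaxation lose when prices vary within a given range? Can another efficient method do better? We measure the range as follows.

**Definition 2.** An instance has *spread at most $\lambda$* if there are $\sigma_1,\dots,\sigma_K>0$ with
$$\sigma_kc_e\le d_e^k\le\lambda\sigma_kc_e,\qquad\forall e\in A,\ k\in[K].$$
It has *known prices* if $d^k_e=d_e$ does not depend on $k$.

Earlier approximation algorithms concern undirected graphs with uniform inflation, that is, spread $1$. Dhamdhere et al. [2] obtained logarithmic ratios. Golovin et al. [5] obtained the ratio $4$ for the expected cost and $2$ for the worst-case cost; see [9] for an intermediate objective. Nonuniform inflation is known to make other two-stage problems harder [6], and the cut algorithms of [7] do not cover it. A related relaxation is rounded in [8] for $k$-route cuts in undirected graphs.

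For the general model, the only previous guarantees we know are elementary. Solving each scenario separately with costs $\min\{c_e,p^kd_e^k\}$ gives the ratio $K$. If $c\le d^k\le\lambda c$, postponing all cuts gives the ratio $\lambda$. With unrestricted costs the model contains directed multicut with $K$ pairs, for which the ratio $K$ is optimal under the Unique Games Conjecture [14].

We call a ratio $\rho$ *UG-hard* if the Unique Games Conjecture [12] and $\mathcal P\neq\mathcal{NP}$ together imply that no polynomial time algorithm always finds a solution of cost at most $\rho z^*$. A proof of the conjecture has recently been announced [16]. We retain it as a hypothesis, and only the hardness results use it. Define
$$\Phi(K,\lambda)=\begin{cases}\dfrac{2\lambda K}{2\lambda+K^2},&\text{if }K\le\sqrt{2\lambda},\\[2mm]\sqrt{\lambda/2},&\text{otherwise.}\end{cases}\tag{1.1}$$

Our contributions are as follows.

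(i) Fix $K\ge2$ and a rational $\lambda\ge1$, and consider directed instances with at most $K$ scenarios and spread at most $\lambda$. Our main result is that
$$\Phi(K,\lambda)\ \le\ \text{integrality gap}\ \le\ \Phi(K,\lambda)+1.$$
A deterministic polynomial time algorithm achieves the upper bound, and every ratio below $\Phi(K,\lambda)$ is UG-hard (Theorems 1–3).

(ii) The algorithm has the same guarantee on undirected graphs. There the gap and the UG-hardness factor are $\Omega(\min\{K,\sqrt\lambda\})$, which matches the guarantee up to a constant factor.

(iii) For known prices and arbitrary spread, we give a randomized $4\lceil\sqrt K\rceil$-approximation (Theorem 4). On directed graphs every ratio below $\sqrt{K/2}$ is UG-hard in this case.

(iv) We address two extensions suggested in [17], both on directed graphs. The ratio $O(\sqrt\lambda)$ survives risk aversion (Theorem 5). It does not survive an uncertain root, where every ratio below an integer inflation bound $\lambda\ge2$ is UG-hard (Proposition 1).

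Section 2 gives the formulation and the gap constructions, and Section 3 converts them into hardness results. Section 4 presents the rounding algorithms. Section 5 treats the two extensions, and Section 6 concludes.

## 2 | MATHEMATICAL PROGRAMMING FORMULATION

The linear relaxation of the model in [17] is
$$\begin{aligned}z_{LP}=\min\quad&\sum_{e\in A}\Big(c_ey_e+\sum_{k\in[K]}p^kd_e^ku_e^k\Big)\\ \text{s.t.}\quad&y_e+u_e^k\ge x_j^k-x_i^k,&&\forall e=ij\in A,\ k\in[K];\\&x_s^k=0,\quad x^k_{t^k}=1,&&\forall k\in[K];\\&0\le x\le1,\quad y,u\ge0.\end{aligned}\tag{2.1}$$
The *integrality gap* of a class of instances is the supremum of $z^*/z_{LP}$ over that class. We regard $x_i=(x_i^k)_k$ as a point of $[0,1]^K$.

A *labeling* assigns a set $Z_i\subseteq[K]$ to every node, with $Z_s=\emptyset$ and $k\in Z_{t^k}$ for all $k$. Its cost is
$$\sum_{e=ij\in A}h_e(Z_j\setminus Z_i),\qquad\text{where}\quad h_e(B)=\min\Big\{c_e,\sum_{k\in B}p^kd_e^k\Big\}.\tag{2.2}$$
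Each $h_e$ is monotone and subadditive.

**Lemma 1.** *Labelings and solutions can be converted into each other in polynomial time without increasing the cost.*

*Proof.* Given a labeling, consider $e=ij$ and $B=Z_j\setminus Z_i$. Put $e$ into $E_0$ if $h_e(B)=c_e$, and otherwise into every $E_k$ with $k\in B$. This is feasible because every $s-t^k$ path has an arc $ij$ with $k\in Z_j\setminus Z_i$.

Given a solution, let $Z_i$ be the set of scenarios $k$ for which $i$ is unreachable from $s$ after $E_0\cup E_k$ is deleted. If $k\in Z_j\setminus Z_i$, then $ij\in E_0\cup E_k$. Hence the solution pays at least $h_e(Z_j\setminus Z_i)$ for $e=ij$. ■

For undirected graphs, the first constraint of (2.1) has right-hand side $|x_j^k-x_i^k|$, and (2.2) uses the symmetric difference $Z_i\triangle Z_j$. Lemma 1 holds with the same proof.

### 2.1 | An inequality on the grid

Our instances are built on the grid $\Omega=\{0,\dots,L\}^m$, as is the directed multicut example of Saks, Samorodnitsky, and Zosin [18]. With a single root and bounded spread, a labeling may leave some scenarios constant along many grid lines. We therefore need a bound on the boundary of a labeling that accounts for these lines.

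Let $\mathbf 1_k$ be the $k$th unit vector and $\mathbf 1$ the all-ones vector. For $a\in\Omega$, let $a^-=\max\{a-\mathbf 1,0\}$, and let $a^{(k)}$ be $a$ with its $k$th coordinate set to $0$. Given $q\in(0,1]$, let $\mu$ be the product distribution in which each coordinate equals $0$ with probability $1-q$ and each of $1,\dots,L$ with probability $q/L$.

**Lemma 2.** *Let $Z:\Omega\to2^{[m]}$ be monotone, that is, $Z_a\subseteq Z_{a'}$ for $a\le a'$. Suppose that $k\in Z_{L\mathbf 1_k}$ for all $k$. Then, for $a\sim\mu$,*
$$\frac L{qm}\Pr[Z_a\ne Z_{a^-}]+\frac1m\sum_{k=1}^m\Pr[k\in Z_{a^{(k)}}]\ \ge\ 1-\frac{m^2}L.\tag{2.3}$$

*Proof.* Obtain $a[k]$ from $a$ by decreasing each positive coordinate among the first $k$ by one. Let $D_k=\{a:Z_a\ne Z_{a[k]}\}$. Thus $D_0=\emptyset$, and $D_m$ is the event $Z_a\neq Z_{a^-}$. Monotonicity gives three facts.

1. $D_{k-1}\subseteq D_k$, because $a[k]\le a[k-1]\le a$.
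2. If $a\in D_{k-1}$ and $a_k<L$, then $a+\mathbf 1_k\in D_k$, because $(a+\mathbf 1_k)[k]=a[k-1]$.
3. If $a_k\ge1$ and $Z_a\ne Z_{a-\mathbf 1_k}$, then $a\in D_k$, because $a[k]\le a-\mathbf 1_k$.

Call a grid line in direction $k$ *good* if the label of its bottom point omits $k$ and its top point is not in $D_{k-1}$. Every good line contains a point of $D_k\setminus D_{k-1}$ with positive $k$th coordinate. If the line meets $D_{k-1}$, apply fact 2 to its highest point in $D_{k-1}$. Otherwise apply fact 3, noting that the label changes along the line because the top label contains $k$. Given the line, the point found has probability $q/L$. Therefore
$$\mu(D_k)-\mu(D_{k-1})\ge\frac qL\Big(1-\Pr[k\in Z_{a^{(k)}}]-\Pr[a\in D_{k-1}\mid a_k=L]\Big).\tag{2.4}$$

If $a\in D_{k-1}$, then $Z_{a[l]}\ne Z_{a[l-1]}$ for some $l<k$. Fix $l$ and all coordinates except $a_l$. The points $a[l]$ and $a[l-1]$ coincide if $a_l=0$, and otherwise they are consecutive on a fixed line. The label changes at most $m$ times along that line. So the two labels differ with probability at most $mq/L$, and the last probability in (2.4) is at most $m^2/L$. Summing (2.4) over $k$ gives (2.3). ■

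### 2.2 | Directed graphs

In all our constructions the node set is $\Omega$ and the root is $s=0$. There are $m$ scenarios, with $p^k=1/m$ and $t^k=L\mathbf 1_k$. For $S\subseteq[m]$, an *$S$-arc of weight $\omega$* has
$$c_e=\omega,\qquad p^kd_e^k=\begin{cases}\omega,&k\in S,\\ \omega/\lambda,&k\notin S.\end{cases}$$
It satisfies $h_e(B)=\omega$ whenever $B$ meets $S$. Any instance made of such arcs has spread at most $\lambda$. Loops and arcs of weight zero are omitted.

Both directed instances contain the following arcs:

- an $[m]$-arc of weight $1$ from $a$ to $a-\mathbf 1_k$, whenever $a_k\ge1$;
- a *diagonal* $[m]$-arc of weight $\mu(a)L/(qm)$ from $a^-$ to $a$, for every $a$.

*Instance A* has $q=1$ and, for all $a$ and $k$, an additional $\{k\}$-arc of weight $\mu(a)/m$ from $s$ to $a^{(k)}$.

*Instance B* has $\lambda=m$, a rational $q$, and, for every $a$, an additional $\emptyset$-arc of weight $\mu(a)$ from $s$ to $a$. It has known prices, with $d_e\in\{c_e,mc_e\}$.

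**Lemma 3.** *Both instances have $z^*\ge1-m^2/L$. Their values $z_{LP}$ are at most, respectively,*
$$\zeta_A=\frac1m+\frac{m-1}{2\lambda}\cdot\frac{L+1}L,\qquad\zeta_B=\frac1{qm}+\frac q2\cdot\frac{L+1}L.$$

*Proof.* A labeling that is not monotone pays at least $1$ on the first family of arcs. A monotone labeling pays the first term of (2.3) on the diagonal arcs. On the additional arcs it pays at least the second term. For Instance B this follows from $|Z_a|\ge|\{k:k\in Z_{a^{(k)}}\}|$.

For the relaxation, take $x_a=a/L$. Set $y_e=1/L$ on the diagonal arcs, at total cost at most $1/(qm)$. On an additional arc with head $a'$, set $u_e^l=a'_l/L$. Set all other $y$ and $u$ variables to zero. The bounds follow from $\mathbb E[a_l/L]=q(L+1)/(2L)$. ■

### 2.3 | Undirected graphs

Undirected edges cannot enforce monotonicity for free. Instead we use edges which check that membership of $k$ in $Z_a$ depends only on $a_k$. This is a direct product test in the sense of [3], but the analysis below is self-contained.

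*Instance C* has $L=m$ and $2\le m\le\sqrt\lambda$. Define $S$-edges in the same way as $S$-arcs. Each of the following four experiments contributes the edges it can produce, with their probabilities as weights.

(E1) Choose $a\in\Omega$ and $S\subseteq[m]$ uniformly. Obtain $a'$ by resampling the coordinates outside $S$ uniformly. Produce the $S$-edge $aa'$.

(E2) Choose $k$ uniformly, and $a$ uniformly subject to $a_k=0$. Produce the $\{k\}$-edge $sa$.

(E3) Choose $k$ uniformly, and $a$ uniformly subject to $a_k=m$. Produce the $\{k\}$-edge $t^ka$.

(E4) Choose $a\in\{0,\dots,m-1\}^m$ uniformly. Produce the *diagonal* $[m]$-edge from $a$ to $a+\mathbf 1$.

**Lemma 4.** *Instance C has $z_{LP}\le\zeta_C:=4/m$ and $z^*\ge1/8664$.*

*Proof.* Take $x_a=a/m$. In (E1)–(E3) the ends of an $S$-edge agree on $S$, so it suffices to set $u_e^k=1$ for $k\notin S$. This costs at most $m/\lambda\le1/m$ per experiment. In (E4) set $y_e=1/m$. Hence $z_{LP}\le4/m$.

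Now let $Z$ be a labeling of cost $\varepsilon\le1/4$. For uniform $a\in\Omega$, put $f_k(r)=\Pr[k\in Z_a\mid a_k=r]$. By (E2) and (E3), the average over $k$ of $f_k(0)+1-f_k(m)$ is at most $1/4$. So there is a set $J$ of at least $m/2$ indices with $f_k(0)\le1/2\le f_k(m)$. For $k\in J$ choose $r_k<m$ with $f_k(r_k)\le1/2\le f_k(r_k+1)$, and put
$$\beta=\sum_{k\in J}\big(f_k(r_k)+1-f_k(r_k+1)\big),\qquad N(a)=\big|\{k\in J:a_k\in\{r_k,r_k+1\}\}\big|.$$
In both (E1) and (E4), $N(a)$ is a sum of independent indicators with mean at most $2$, so $\mathbb E[N^2]\le6$. In either experiment, let $F$ be the event that the labels at the ends of the produced $S$-edge differ within $S$. Then $\Pr[F]\le\varepsilon$, and the Cauchy–Schwarz inequality gives
$$\mathbb E[N\,1_F]\le\sqrt{6\varepsilon}.\tag{2.5}$$

Consider (E1), conditioned on $k\in S$ and $a_k=r$. Generate $a'$ by taking its $S$-coordinates from $a$ and the others from an independent uniform point $a''$ with $a''_k=r$. The pairs $(a,a')$ and $(a'',a')$ have the same distribution. Since $\Pr[k\in Z_a\triangle Z_{a''}]=2f_k(r)(1-f_k(r))$, the triangle inequality gives
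$$\Pr[k\in Z_a\triangle Z_{a'}]\ge f_k(r)(1-f_k(r))\ge\tfrac12\min\{f_k(r),1-f_k(r)\}.$$
The conditioning event has probability $1/(2(m+1))$. Summing over $k\in J$ and $r\in\{r_k,r_k+1\}$ and using (2.5), we obtain
$$\beta\le4(m+1)\sqrt{6\varepsilon}\le6m\sqrt{6\varepsilon}.$$

Consider (E4), conditioned on $a_k=r_k$. The other coordinates of $a$ are uniform on a subgrid of relative size $(m/(m+1))^{m-1}>1/3$, and the same holds for $a+\mathbf 1$. Hence $\Pr[k\in Z_a]\le3f_k(r_k)$ and $\Pr[k\notin Z_{a+\mathbf 1}]\le3(1-f_k(r_k+1))$. If neither event occurs, then $F$ does. By (2.5),
$$\sqrt{6\varepsilon}\ge\frac{|J|-3\beta}m\ge\frac12-18\sqrt{6\varepsilon}.$$
Thus $\varepsilon\ge1/(6\cdot38^2)=1/8664$. ■

**Theorem 1.** *Let $K\ge2$ be an integer and $\lambda\ge1$ a rational number. The integrality gap of* (2.1) *is at least*

(a) *$\Phi(K,\lambda)$ for directed instances with at most $K$ scenarios and spread at most $\lambda$;*

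(b) *$\sqrt{K/2}$ for directed instances with $K$ equally likely scenarios and known prices $d_e\in\{c_e,Kc_e\}$;*

(c) *$10^{-5}\min\{K,\sqrt\lambda\}$ for undirected instances with at most $K$ scenarios and spread at most $\lambda$.*

*Proof.* (a) Use Instance A with $m=\min\{K,\lceil\sqrt{2\lambda}\rceil\}$ and let $L\to\infty$. Then $\zeta_A\to1/m+(m-1)/(2\lambda)$. If $K\le\sqrt{2\lambda}$, this is at most $1/K+K/(2\lambda)=1/\Phi$. Otherwise each summand is at most $1/\sqrt{2\lambda}$, and the sum is again at most $1/\Phi$.

(b) Use Instance B with $m=K$, and let $q\to\sqrt{2/K}$ and $L\to\infty$.

(c) We may assume $\min\{K,\sqrt\lambda\}\ge2$. Use Instance C, with $m$ the largest prime not exceeding this minimum. By Bertrand's postulate, $m$ is at least half the minimum. By Lemma 4, $z^*/\zeta_C\ge m/34656$. ■

## 3 | COMPUTATIONAL COMPLEXITY

We now show that these gaps also limit algorithms that do not use (2.1). Converting linear programming gaps into hardness is the approach of [4, 15], and cyclic shifts along arcs appear in the dictatorship tests of [14]. Our reduction starts from systems of difference equations and assigns their variables in rounds, in the spirit of [19].

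A *difference system* modulo $Q$ consists of equations $\xi_{v'}-\xi_v=b$ over $\mathbb Z_Q$, with positive weights summing to $1$.

**Lemma 5** ([13]). *Assume the Unique Games Conjecture. For every $Q\ge2$ there is $\gamma>0$ such that, for all sufficiently small $\eta>0$, it is $\mathcal{NP}$-hard to distinguish the following cases for a difference system modulo $Q$: some assignment violates weight at most $\eta$, or every assignment violates weight at least $\gamma\sqrt\eta$.*

The result for MAX-2LIN($Q$) in [13] is stated in terms of satisfied weight. Up to arbitrarily small errors, its two thresholds are $r+(1-r)/Q$ and $Q\Pr[X>t,Y>t]$. Here $X,Y$ are standard Gaussians with correlation $r$, and $\Pr[X>t]=1/Q$. For fixed $Q$ the second threshold is $1-\Theta(\sqrt{1-r})$, so $r=1-\eta/2$ gives the form above.

A *cyclic labeling* modulo $Q$ consists of a shift $b_e\in\mathbb Z_Q$ for each arc and sets $Z(i,\theta)$ for $i\in V$ and $\theta\in\mathbb Z_Q$, with $Z(s,\theta)=\emptyset$ and $Z(t^k,\theta)=\{k\}$. Its value is
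$$\frac1Q\sum_{\theta\in\mathbb Z_Q}\ \sum_{e=ij}h_e\big(Z(j,\theta+b_e)\setminus Z(i,\theta)\big).$$
For undirected graphs we fix an orientation and use the symmetric difference.

**Lemma 6.** *Instances A, B, and C have cyclic labelings modulo $L$ of value at most $\zeta_A$, $\zeta_B$, and $\zeta_C$, respectively.*

*Proof.* Let $Z(a,\theta)=\{k:a_k>\theta\}$ for $\theta=0,\dots,L-1$. Give the diagonal arcs and edges, oriented upwards, the shift $1$. Give all others the shift $0$.

On a diagonal arc or edge, the two sets being compared are equal unless $\theta=L-1$. It therefore contributes at most $c_e/L$. On any other arc $ij$, scenario $k$ lies in the difference for a fraction $\max\{0,x_j^k-x_i^k\}$ of the values of $\theta$, where $x_a=a/L$. For an edge, the fraction is $|x_j^k-x_i^k|$. Thus every contribution is at most the corresponding one in the fractional solutions of Lemmas 3 and 4. ■

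**Lemma 7.** *Let $I$ be one of Instances A, B, C, with optimum $z^*$ and a cyclic labeling of value at most $\zeta$ modulo a prime $Q$. Consider the instances with $m$ equally likely scenarios whose arcs (or edges) have cost vectors proportional to those occurring in $I$. On this class, every ratio $\rho<z^*/\zeta$ is UG-hard.*

*Proof.* Suppose that a polynomial time $\rho$-approximation exists, where we may take $\rho$ rational. Define the constants
$$\delta=1-\frac{\rho\zeta}{z^*},\qquad C=2|V|Q,\qquad\varepsilon=\frac{\delta z^*}{2\rho C}.$$
Fix a small rational $\eta>0$. Take a difference system for which some assignment $\xi^*$ violates weight at most $\eta$. Let each equation give half its weight to each of its two variables, and let $\pi_v$ be the total received by $v$. We maintain the set $W$ of unassigned variables, which initially has $\pi(W)=1$. While $\pi(W)>\eta$, we perform the following round.

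*Construction.* Put $M=\varepsilon\pi(W)/\eta$. Create nodes $(i,v,\theta)\in V\times W\times\mathbb Z_Q$ and the following arcs.

- For each arc $e=ij$ of $I$, each $v\in W$, and each $\theta$, add a copy of $e$ from $(i,v,\theta)$ to $(j,v,\theta+b_e)$. Multiply its costs by $\pi_v/Q$.
- For each equation $\xi_{v'}-\xi_v=b$ of weight $\omega$ with $v,v'\in W$, and for all $i$ and $\theta$, join $(i,v,\theta)$ and $(i,v',\theta+b)$ by two opposite $[m]$-arcs of weight $M\omega$. In the undirected case use one $[m]$-edge.

Merge all copies of $s$ into the root and all copies of $t^k$ into the $k$th terminal. The resulting instance belongs to the class in the statement.

*A cheap labeling.* Label $(i,v,\theta)$ by $Z(i,\theta-\xi_v^*)$. Arcs of the first kind cost at most $\zeta\pi(W)$. Arcs of the second kind cost nothing for satisfied equations, and so at most $CM\eta$ in total. By Lemma 1, the approximation algorithm therefore yields a labeling $Y$ of cost at most
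$$\rho(\zeta+C\varepsilon)\,\pi(W)=(1-\delta/2)\,z^*\pi(W).\tag{3.1}$$

*Decoding.* For $v\in W$ define the pattern $P_v(\theta)=(Y(i,v,\theta))_{i\in V}$. If $P_v$ is constant in $\theta$, it is a labeling of $I$, and the arcs of the first kind belonging to $v$ cost at least $\pi_vz^*$. By (3.1), the variables with constant patterns have total weight at most $(1-\delta/2)\pi(W)$. They form the next set $W$.

If $P_v$ is not constant, its $Q$ translates are distinct because $Q$ is prime. Assign to $v$ the unique $\xi_v$ for which $\theta\mapsto P_v(\theta+\xi_v)$ is smallest in a fixed order on patterns.

Call an equation within $W$ *broken* if $P_{v'}(\theta+b)\ne P_v(\theta)$ for some $\theta$. A broken equation of weight $\omega$ costs at least $M\omega$. By (3.1), the broken equations have total weight at most $z^*\pi(W)/M=z^*\eta/\varepsilon$. For an unbroken equation, either both patterns are constant, or both variables are assigned in this round and $\xi_{v'}=\xi_v+b$.

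*Conclusion.* After at most $R=\lceil(2/\delta)\ln(1/\eta)\rceil$ rounds we have $\pi(W)\le\eta$. Assign the remaining variables arbitrarily. A violated equation either lies within the final set $W$ or was broken in the first round that assigned one of its variables. The violated weight is thus at most
$$\eta+Rz^*\eta/\varepsilon=O(\eta\log(1/\eta)).$$
For small $\eta$ this is less than $\gamma\sqrt\eta$. On an arbitrary system, we can run at most $R$ rounds and evaluate the resulting assignment. This distinguishes the two cases of Lemma 5 in polynomial time. ■

**Theorem 2.** *For each of the three classes in Theorem 1, every ratio smaller than the bound stated there is UG-hard.*

*Proof.* In the proof of Theorem 1, take $L$ prime in parts (a) and (b). In part (c), $L=m$ is already prime. Apply Lemmas 6 and 7. Rescaling the cost vector of an arc preserves all ratios $d_e^k/c_e$, so the constructed instances stay in the respective class. ■

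## 4 | ROUNDING ALGORITHMS

Our algorithms choose a random monotone map $Z:[0,1]^K\to2^{[K]}$ such that $Z(0)=\emptyset$ and $k\in Z(x)$ whenever $x^k=1$. Node $i$ then receives the label $Z(x_i)$. As in the analysis of multiway cut [1, 10], it suffices to control moves in one coordinate. Here these moves must satisfy two bounds, one for each stage.

Put $\Delta_e(x,x')=\mathbb E\,h_e(Z(x)\triangle Z(x'))$. This is a pseudometric, since $h_e$ is monotone and subadditive. A *cell* is a connected component of $(0,1)^K$ after the hyperplanes $x^k=x^l$ ($k\ne l$) and $x^k=1/2$ are deleted.

**Lemma 8.** *Suppose that each $\Delta_e$ is continuous. Suppose also that for every arc $e$ and every cell there are $g_1,\dots,g_K\geq0$ with*
$$g_k\le\alpha p^kd_e^k\quad\forall k,\qquad\sum_kg_k\le\alpha c_e,\tag{4.1}$$
*such that $\Delta_e(x,x')\le g_k|x^k-x'^k|$ whenever $x,x'$ lie in the cell and differ only in coordinate $k$. Then rounding a feasible solution of* (2.1) *gives a labeling of expected cost at most $\alpha$ times its objective value, in directed and undirected graphs.*

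*Proof.* We claim that $|x^k-x'^k|\le y_e+u_e^k$ for all $k$ implies
$$\Delta_e(x,x')\le\alpha\Big(c_ey_e+\sum_kp^kd_e^ku_e^k\Big).\tag{4.2}$$
Cells are open and convex. If $x$ and $x'$ lie in one cell, subdivide the segment between them finely and change one coordinate at a time. This gives $\Delta_e(x,x')\le\sum_kg_k(y_e+u_e^k)$, and (4.2) follows from (4.1).

If only $x$ is assumed to lie in a cell, the segment splits into finitely many pieces whose interiors lie in cells. By continuity, a piece of relative length $\ell$ contributes at most $\ell$ times the right-hand side of (4.2). Summing proves the claim in this case. For general $x$, move $x$ into a cell by at most $\varepsilon$ in each coordinate, increase $y_e$ by $\varepsilon$, and let $\varepsilon\to0$.

For an edge $ij$, apply (4.2) to $x_i$ and $x_j$. For an arc $ij$, apply it to $x_i$ and $x'=\max\{x_i,x_j\}$. Monotonicity gives $Z(x_j)\setminus Z(x_i)\subseteq Z(x')\triangle Z(x_i)$, which completes the proof. ■

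Both maps below satisfy $\Pr[Z(x)\ne Z(x')]\le2\|x-x'\|_1$, so the continuity hypothesis holds.

### 4.1 | Bounded spread

Rounding all scenarios with a common threshold can charge one fractional first-stage purchase $K$ times. To limit this, we separate a node from the root in every scenario as soon as scenarios of sufficient total weight require it. The required weight is random, as in randomized rent-or-buy strategies [11].

**Algorithm 1.** Rounding for instances of bounded spread.

1. Solve (2.1). Set $w_k=p^k\min_ed_e^k/c_e$, and write $w(B)=\sum_{k\in B}w_k$.
2. For $\theta\in[0,1)$ and $\tau\ge0$, let $B_\theta(x)=\{k:x^k>\theta\}$ and
$$Z_{\theta,\tau}(x)=\begin{cases}[K],&\text{if }w(B_\theta(x))>\tau,\\B_\theta(x),&\text{otherwise.}\end{cases}$$
3. Try every $\theta<1$ among the values $x_i^k$, and every $\tau$ among the values $w(B_\theta(x_i))$. Convert the cheapest labeling $(Z_{\theta,\tau}(x_i))_{i\in V}$ into a solution by Lemma 1.

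Step 3 examines at most $K|V|^2$ pairs. Since $x_s=0$, these pairs produce every labeling obtainable in Step 2.

**Theorem 3.** *On a directed or undirected instance with at most $K$ scenarios and spread at most $\lambda$, Algorithm 1 returns in polynomial time a solution of cost at most*
$$\big(1+\Phi(K,\lambda)\big)z_{LP}\le\big(1+\sqrt{\lambda/2}\big)z_{LP}.$$

*Proof.* Write $\Phi=\Phi(K,\lambda)$. The spread assumption gives
$$w_kc_e\le p^kd_e^k\le\lambda w_kc_e.\tag{4.3}$$
Choose $\theta\in[0,1)$ and $\tau\in[0,1/\Phi]$ uniformly and independently. Let $H(r)=\Pr[\tau\ge r]=\max\{0,1-\Phi r\}$. We verify the hypotheses of Lemma 8 with $\alpha=1+\Phi$.

Fix an arc and a cell. Renumber the scenarios so that $x^1>x^2>\cdots$ in the cell, and put $r_k=w_1+\dots+w_k$. When coordinate $k$ increases within the cell, the label can change only if $\theta$ lies between the old and new values. In that event $B_\theta$ changes from $[k-1]$ to $[k]$. There are three cases.

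- If $\tau<r_{k-1}$, both labels consist of all scenarios.
- If $r_{k-1}\le\tau<r_k$, the change costs at most $c_e$.
- If $\tau\ge r_k$, the labels differ only in $k$.

We may therefore take
$$g_k=c_e\big(H(r_{k-1})-H(r_k)\big)+h_e(\{k\})H(r_k).$$
By (4.3), $g_k\le\Phi w_kc_e+p^kd_e^k\le(1+\Phi)p^kd_e^k$.

For the second condition, let $\bar w_k=\min\{w_k,1/\lambda\}$ and $\bar r_k=\bar w_1+\dots+\bar w_k$. By (4.3), $h_e(\{k\})\le\lambda\bar w_kc_e$. Also $H$ is nonincreasing and $\bar r_k\le\min\{r_k,K/\lambda\}$. Hence
$$\sum_kg_k\le c_e+\lambda c_e\sum_k\bar w_kH(\bar r_k)\le c_e\Big(1+\lambda\int_0^{K/\lambda}H(r)\,dr\Big).$$
If $K\ge\sqrt{2\lambda}$, then $K/\lambda\ge1/\Phi$, and $\lambda$ times the integral equals $\lambda/(2\Phi)=\Phi$. If $K\le\sqrt{2\lambda}$, then $K/\lambda\le1/\Phi$, and it equals $K-\Phi K^2/(2\lambda)=\Phi$. This proves (4.1). The cheapest labeling costs no more than the expectation. ■

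Theorems 1(a), 2, and 3 establish contribution (i). Using Theorem 1(b) with $K=\lambda$ gives the following form of the result.

**Corollary 1.** *Let $\lambda\ge2$ be an integer. For directed instances with $c\le d^k\le\lambda c$ and any number of scenarios, the integrality gap lies in $[\sqrt{\lambda/2},\sqrt{\lambda/2}+1]$. The upper endpoint is achievable in polynomial time. Every ratio below the lower endpoint is UG-hard, even with known prices.*

For uniform inflation, Theorem 3 gives the ratio $1+1/\sqrt2<1.71$ on both directed and undirected graphs, compared with $4$ for undirected graphs in [5].

### 4.2 | Known prices

If only the terminal is uncertain, a square-root bound holds without any restriction on the spread.

**Theorem 4.** *For directed or undirected instances with known prices and $K$ scenarios, a randomized polynomial time algorithm finds a solution of expected cost at most $4\lceil\sqrt K\rceil z_{LP}$.*

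*Proof.* Number the scenarios so that $p^1\ge\dots\ge p^K$, and let $\ell=\lceil\sqrt K\rceil$. Mark each scenario independently with probability $1/\ell$, and choose $\theta\in[0,1/2)$ uniformly. Define
$$Z(x)=\{k:x^k>\theta+1/2\}\ \cup\ \{k:x^l>\theta\text{ for some marked }l\le k\}.$$
Fix an arc and a cell, and increase coordinate $k$ within the cell.

If $x^k<1/2$, a change requires that $k$ is marked and that $x^k$ passes $\theta$. Only scenarios $k,\dots,K$ can enter the label. We may take $g_k=(2/\ell)\min\{c_e,Kp^kd_e\}$.

If $x^k>1/2$, a change requires that $x^k$ passes $\theta+1/2$, and only $k$ can enter. Moreover, none of the $n_k$ indices $l<k$ with $x^l>1/2$ may be marked. We may take $g_k=2h_e(\{k\})(1-1/\ell)^{n_k}$.

In both cases $g_k\le2\ell p^kd_e$. The numbers $n_k$ arising in the second case are distinct, so
$$\sum_kg_k\le2c_eK/\ell+2c_e\ell\le4\ell c_e.$$
Lemma 8 applies with $\alpha=4\ell$. ■

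By Theorems 1(b) and 2, this guarantee matches the integrality gap and the UG-hardness factor on directed graphs up to a constant factor.

## 5 | RISK AVERSION AND UNCERTAIN ROOTS

Algorithm 1 controls only the expected recourse cost. With a larger constant, we can control every scenario simultaneously. The idea is to choose the weights $w_k$ by solving an auxiliary linear program.

**Theorem 5.** *Consider a directed instance of spread at most $\lambda$, and let $\kappa=\lceil\sqrt\lambda\rceil$. From any feasible solution $(x,y,u)$ of* (2.1), *one can compute in polynomial time a solution with*
$$c(E_0)\le2(1+\kappa)\,c\cdot y\qquad\text{and}\qquad d^k(E_k)\le2(1+\kappa)\,d^k\cdot u^k\quad\forall k.$$

*Proof.* Let $B_j=\{k:x_j^k>1/2\}$. Choose $w\ge0$ to maximize
$$\kappa\sum_{e=ij}c_ey_e\min\{1,w(B_j)\}-\sum_kw_k\,(c\cdot u^k).$$
This function is concave, piecewise linear, and bounded above, so linear programming finds a maximizer. Let $A_k$ be the set of arcs $ij$ with $k\in B_j$ and $w(B_j)<1$. Comparing $w$ with $0$, and with a slight increase of $w_k$, gives
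$$\sum_kw_k\,(c\cdot u^k)\le\kappa\,c\cdot y,\qquad\kappa\sum_{e\in A_k}c_ey_e\le c\cdot u^k.\tag{5.1}$$

*First stage.* Put
$$N_j=\max\Big\{\sum_k\nu_kx_j^k:\ 0\le\nu\le w,\ \sum_k\nu_k\le1\Big\}.$$
Then $N_s=0$, and $N_j>1/2$ whenever $w(B_j)\ge1$. For $e=ij$, using the maximizer for $j$ at node $i$ shows that $N_j-N_i\le y_e+\sum_kw_ku_e^k$. Choose $\theta_0\in[0,1/2)$ uniformly, and let $E_0$ consist of the arcs entering $\{j:N_j>\theta_0\}$. By (5.1), its expected cost is at most $2(1+\kappa)\,c\cdot y$.

*Second stage.* Choose $\theta_k\in[1/2,1)$ uniformly, and let $E_k=\{ij\in A_k:x_i^k\le\theta_k<x_j^k\}$. On an $s-t^k$ path that avoids $E_0$, every node $j$ has $w(B_j)<1$. An arc on which $x^k$ first exceeds $\theta_k$ therefore belongs to $E_k$, so the solution is feasible. By (5.1) and Definition 2,
$$\mathbb E\,d^k(E_k)\le2\sum_{e\in A_k}d_e^k(y_e+u_e^k)\le\frac{2\lambda\sigma_k}\kappa\,c\cdot u^k+2\,d^k\cdot u^k\le2(1+\kappa)\,d^k\cdot u^k.$$

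Each arc set depends only on its own threshold. We can thus choose the best value of each threshold separately, among at most $|V|+1$ candidates. ■

Consider the objective $c(E_0)+\mathcal R(d^1(E_1),\dots,d^K(E_K))$, where $\mathcal R$ is monotone and positively homogeneous. Theorem 5 gives a $(2+2\lceil\sqrt\lambda\rceil)$-approximation whenever the corresponding relaxation can be solved in polynomial time. This includes the maximum, the conditional value-at-risk, and their nonnegative combinations with the mean, for which the relaxation is a linear program.

Knowledge of the root, in contrast, cannot be dropped. The next statement is a direct consequence of Lee's result [14, Theorem 1.1] that every ratio below $k$ is UG-hard for directed multicut with a fixed number $k\geq2$ of pairs.

**Proposition 1.** *Let $\lambda\ge2$ be an integer. Consider directed instances with $c\le d^k\le\lambda c$ in which each scenario has its own root. Postponing all cuts is a $\lambda$-approximation, and every ratio below $\lambda$ is UG-hard.*

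*Proof.* Moving the first-stage arcs of an optimal solution into every $E_k$ multiplies the cost by at most $\lambda$.

For the lower bound, turn the $\lambda$ pairs of a directed multicut instance into equally likely scenarios with $d^k=\lambda c$. Every multicut is a first-stage solution of the same cost. Conversely, since $p^kd^k=c$, every solution costs at least as much as the multicut $E_0\cup\dots\cup E_\lambda$. ■

## 6 | CONCLUSIONS

On directed graphs, the worst-case loss of relaxation (2.1) is determined to within an additive $1$ by the number of scenarios and the spread of the inflation factors. It grows almost linearly in $K$ at first and levels off near $\sqrt{\lambda/2}$ once $K$ reaches $\sqrt{2\lambda}$. Under the Unique Games Conjecture and $\mathcal P\neq\mathcal{NP}$, no polynomial time method improves on the guarantee of Algorithm 1 by more than this additive term.

Two questions remain open. We have not determined the leading constant for undirected graphs. We have also not closed the additive gap, which matters most when $\lambda$ is small.
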